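\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\tL}{\tau^{\mathrm L}_K}
\newcommand{\tB}{\tau^{\mathrm B}_K}
\newcommand{\tG}{\tau^{\mathrm G}_K}

\title{\bf Optimal trees for stick-breaking models in covariate-dependent mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a covariate-dependent stick-breaking mixture with shared atoms, the prior correlation between the mixing measures at two covariate values depends on the binary tree along which the stick is broken. Horiguchi, Chan and Ma compared two trees, the lopsided and the balanced. For splitting variables with mean $1/2$, they showed that the balanced tree gives the smaller correlation when the number $K$ of leaves is large enough. We optimize over all trees, for an arbitrary nondegenerate law of the splitting variables. Every tree has correlation at least $K^{-\alpha}$, where $\alpha$ is an explicit function of the second moments of one split, and a greedy tree attains this bound up to an explicit constant factor. When the means are $1/2$ and the covariance exceeds neither variance, the balanced trees are the exact minimizers for every $K$. For every other law that is not carried by $\{0,1\}^2$, they miss the minimum by a power of $K$. Finally, for means $1/2$, the balanced tree is less correlated than the lopsided tree for all laws as soon as $K\ge16$, and this fails for each $K$ from $4$ to $15$.
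\end{abstract}

\noindent{\it Keywords:} Bayesian nonparametrics, dependent random measures, tail-free process, Kullback--Leibler divergence, Tunstall tree.

\section{Introduction}

Stick-breaking is a standard way to put a prior on the weights of a mixture \citep{Sethuraman,IJ}. Each break is a binary decision, so covariates can enter through one binary regression per break \citep{RD,RigonDurante}. The atoms are often shared by all covariate values. Sharing makes the mixing measures correlated even when their weights are independent, and so it limits how little the prior can borrow across covariates.

\citet{HCM}, henceforth HCM, showed that this limit depends on the order in which the pieces are broken. They represented the order by a binary tree. The usual construction corresponds to a lopsided tree, and breaking every piece in each round corresponds to a balanced tree. Their main theoretical result (Theorem~2 and Corollary~2.1 there) computes the correlation for these two trees and compares them when the splitting variables have mean $1/2$ and nonnegative covariance. The lopsided correlation stays above $1/3$. The balanced correlation is at least $1/K$ and tends to zero, so it is eventually the smaller of the two.

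This comparison raises three questions. How small can the correlation be when any tree with $K$ leaves is allowed? Is the balanced tree the best choice? How many leaves does it need to overtake the lopsided tree?

We answer all three. Theorem~\ref{thm:rate} determines the minimal correlation over all trees up to a constant factor, for every $K$, with no assumption on the means or on the sign of the covariance. Theorem~\ref{thm:balanced} characterizes the laws for which the balanced tree is optimal. They include the usual centered logit-normal specifications, but not all the laws allowed in HCM's corollary. Theorem~\ref{thm:sixteen} replaces HCM's unspecified, law-dependent number of leaves by $16$, and shows that $16$ is best possible.

We close the introduction with related work. The moment calculation for the lopsided tree goes back to \citet{RD}. For that tree with beta splitting variables, \citet{Lee} compare the smallest correlations attainable under several couplings. \citet{Ascolani} widen the range of the correlation by changing the joint law of the atoms, and \citet{Franzolini} express the correlation through tie probabilities for a large class of priors that includes HCM's. These results do not optimize over the tree. Trees with leaves on two adjacent levels are known to minimize many additive functions of the leaf depths \citep{Fischer}, but the correlation is a ratio of sums over leaves and is not of this form.

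Our proofs borrow from information theory. The lower bound uses the chain rule for divergence on a rooted tree \citep{RM,BA}, with a constant defined by a ratio of divergences as in the data-processing inequalities of \citet{AG}. The greedy tree adapts the leaf-splitting algorithm of \citet{Tunstall}, and we analyze it by a change of measure at a likelihood-ratio threshold, in the manner of \citet{Wald}.

\section{Stick-breaking models on general trees}

\subsection{The model}

Nodes are finite binary strings $\ep=\ep_1\cdots\ep_l$, and $|\ep|=l$ is the depth of $\ep$. The root is the empty string. All trees are finite, and each node $\ep$ is either a leaf or has the two children $\ep0$ and $\ep1$. We write $B(\tau)$ for the set of leaves of $\tau$.

The \emph{lopsided} tree $\tL$ has the $K$ leaves $0,10,\ldots,1^{K-2}0,1^{K-1}$. A tree with $K$ leaves is \emph{balanced} if all its leaves have depth $m$ or $m+1$, where $m=\lfloor\log_2K\rfloor$. It then has $2^{m+1}-K$ leaves of depth $m$. We write $\tB$ for any such tree. For $K=2^m$ it is unique and is the balanced tree of HCM.

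Fix covariate values $x$ and $x'$. Each node $\ep$ carries a pair $(V_{x,\ep},V_{x',\ep})$ of splitting variables, distributed as a fixed pair $(V,V')$ in $[0,1]^2$. The pairs along any path from the root are independent. Put
\[
W_{x,\ep}=\prod_{l=1}^{|\ep|}V_{x,\ep_1\cdots\ep_{l-1}}^{\,1-\ep_l}\,(1-V_{x,\ep_1\cdots\ep_{l-1}})^{\ep_l},
\qquad
G_x=\sum_{\ep\in B(\tau)}W_{x,\ep}\,\delta_{\theta_\ep},
\]
and likewise for $x'$. The atoms $\theta_\ep$ are i.i.d.\ from $G_0$ and independent of the splitting variables. By Theorem~1 of HCM, whenever $0<G_0(A)<1$,
\begin{equation}\label{eq:rho}
\rho(\tau):=\corr\bigl(G_x(A),G_{x'}(A)\bigr)=\frac{a_{x,x'}}{\sqrt{a_{x,x}\,a_{x',x'}}},
\qquad a_{x,x'}=\sum_{\ep\in B(\tau)}E(W_{x,\ep}W_{x',\ep}).
\end{equation}
If $G_0$ has no atoms, $a_{x,x'}$ is the probability that a draw from $G_x$ ties with a draw from $G_{x'}$.

\subsection{Second moments}

The law of $(V,V')$ enters \eqref{eq:rho} through three vectors, indexed by $\{0,1\}$:
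\begin{gather*}
c=\bigl(E[VV'],\,E[(1-V)(1-V')]\bigr),\\
u=\bigl(E[V^2],\,E[(1-V)^2]\bigr),\qquad
v=\bigl(E[V'^2],\,E[(1-V')^2]\bigr).
\end{gather*}
For $w\in[0,\infty)^2$ define
\[
\nm w=w_0+w_1,\qquad w_\ep=\prod_{l=1}^{|\ep|}w_{\ep_l},\qquad Z_\tau(w)=\sum_{\ep\in B(\tau)}w_\ep .
\]
Independence along paths gives $a_{x,x'}=Z_\tau(c)$, $a_{x,x}=Z_\tau(u)$ and $a_{x',x'}=Z_\tau(v)$. Splitting a leaf $\ep$ subtracts $(1-\nm w)w_\ep$ from $Z_\tau(w)$. Hence $Z_\tau(w)=1$ when $\nm w=1$, and splitting never increases $Z_\tau(w)$ when $\nm w\le1$.

Throughout the paper we assume that the law is \emph{nondegenerate}, meaning that
\begin{equation}\label{eq:nondeg}
c_*:=\min(c_0,c_1)>0\qquad\text{and}\qquad \Pr(V\ne V')>0 .
\end{equation}
The first condition holds whenever the splitting variables take values in $(0,1)$. If the second fails, every tree has correlation one. Under \eqref{eq:nondeg}, $u_iv_i\ge c_i^2>0$, $\nm u\le1$, $\nm v\le 1$, and $\nm c\le1-E|V-V'|<1$. The correlation of the two-leaf tree,
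\[
r=\frac{\nm c}{\sqrt{\nm u\,\nm v}},
\]
lies in $(0,1)$. Indeed, equality in the Cauchy--Schwarz inequality would make $(V',1-V')$ a multiple of $(V,1-V)$ almost surely, and then $V'=V$. A balanced tree with $2^m$ leaves has correlation $r^m$.

\section{Impact of the tree on the minimal correlation}

This section states the results. The proofs are in the Supplementary Material at the end of the paper.

\subsection{The optimal rate over all trees}

For a probability vector $p=(p_0,p_1)$ and a positive vector $w$, let $\KL pw=\sum_ip_i\log(p_i/w_i)$, with $0\log0=0$. Gibbs' inequality says that $\KL pw\ge-\log\nm w$, with equality if and only if $p=w/\nm w$. In particular $\KL pc>0$, so the minima
\begin{equation}\label{eq:kappa}
\kappa=\min_p\frac{\KL pu}{\KL pc},\qquad \kappa'=\min_p\frac{\KL pv}{\KL pc}
\end{equation}
exist and are nonnegative. Let $\lambda$ and $\lambda'$ be minimizers. Let $s\in(0,1)$ solve $c_0^s+c_1^s=1$, and put
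\begin{equation}\label{eq:alpha}
\pi=(c_0^s,c_1^s),\qquad \beta=1-\frac{\kappa+\kappa'}2,\qquad \alpha=\Bigl(\frac1s-1\Bigr)\beta .
\end{equation}

\begin{definition}
The \emph{score} of a node $\ep$ is $S(\ep)=\max(\lambda_\ep,\lambda'_\ep,\pi_\ep)/c_\ep$. The \emph{greedy tree} $\tG$ is grown from the root by splitting a leaf of smallest score $K-1$ times, with ties broken arbitrarily.
\end{definition}

\begin{theorem}[Optimal rate]\label{thm:rate}
For every nondegenerate law, $0<\beta\le1$, and the following hold for every $K\ge2$.
\begin{enumerate}
\item[(a)] Every tree $\tau$ with $K$ leaves satisfies
\[
a_{x,x}\le a_{x,x'}^{\kappa},\qquad a_{x',x'}\le a_{x,x'}^{\kappa'},\qquad
\rho(\tau)\ge a_{x,x'}^{\beta}\ge K^{-\alpha}.
\]
\item[(b)] The greedy tree satisfies $\rho(\tG)\le(3/c_*)\,K^{-\alpha}$.
\end{enumerate}
\end{theorem}

The exponent has a closed form when $EV=EV'=1/2$. Then $c_0=c_1=1/4+\Cov(V,V')$, $u_0=u_1=1/4+\Var V$ and $1/s=\log_2(1/c_0)$. With $H(p)\in[0,\log 2]$ denoting the entropy of $p$,
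\begin{equation}\label{eq:ratio}
\frac{\KL pu}{\KL pc}=1+\frac{\log(c_0/u_0)}{-\log c_0-H(p)},
\quad\text{so}\quad
\kappa=\begin{cases}\log(2u_0)/\log(2c_0),&u_0\ge c_0,\\ \log u_0/\log c_0,&u_0<c_0.\end{cases}
\end{equation}
The same formula with $v_0$ gives $\kappa'$. If also $\Cov(V,V')\ge0$, as in HCM's corollary, then $\alpha\le1$ and $3/c_*\le12$. So their lower bound $1/K$ for the balanced tree holds for all trees, and the minimal correlation lies between $K^{-\alpha}$ and $12K^{-\alpha}$.

The next corollary records three variants. The first compares trees at equal tie probability instead of equal size. The second allows a prior on the tree, a possibility raised by HCM. The third identifies all sequences of trees along which the correlation vanishes.

\begin{corollary}\label{cor:variants}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $V$ is not $\{0,1\}$-valued. Then $\kappa>0$, every tree satisfies $\rho(\tau)\ge a_{x,x}^{\beta/\kappa}$, and every greedy tree satisfies $\rho(\tG)\le(3/c_*)\,a_{x,x}^{\beta/\kappa}$.
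\item[(b)] Let $\tau$ be random and independent of the splitting variables and atoms. Define $\tilde\alpha$ by \eqref{eq:alpha} with $\min(\kappa,1)$ and $\min(\kappa',1)$ in place of $\kappa$ and $\kappa'$. For each integer $K\ge2$, the infimum of $\corr(G_x(A),G_{x'}(A))$ over all laws of $\tau$ with $E|B(\tau)|\le K$ lies between $K^{-\tilde\alpha}$ and $(7/c_*)K^{-\tilde\alpha}$.
\item[(c)] Let $h(\tau)$ be the smallest depth of a leaf, and let $r_*=\max_ic_i/\sqrt{u_iv_i}$. Then
\[
c_*^{\,\beta h(\tau)}\le\rho(\tau)\le r_*^{\,h(\tau)} .
\]
If both variances are positive and $\corr(V,V')<1$, then $\rho(\tau_n)\to0$ if and only if $h(\tau_n)\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{When the balanced tree is optimal}

Whether the balanced tree attains the minimum is decided by the condition
\begin{equation}\label{eq:B}
EV=EV'=\tfrac12\qquad\text{and}\qquad\Cov(V,V')\le\min(\Var V,\Var V').
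\end{equation}
The covariance inequality is automatic when the two variances are equal.

\begin{theorem}[Dichotomy]\label{thm:balanced}
\leavevmode
\begin{enumerate}
\item[(a)] If \eqref{eq:B} holds, then for every $K\ge2$ the minimizers of $\rho$ among trees with $K$ leaves are exactly the balanced trees. In particular, $\rho(\tB)<\rho(\tL)$ for every $K\ge4$.
\item[(b)] If \eqref{eq:B} fails and $V,V'$ are not both $\{0,1\}$-valued, then $\Delta:=\alpha-\log_2(1/r)$ is positive, and for every $K\ge2$,
\[
\frac{\rho(\tG)}{\rho(\tB)}\le\frac{3}{c_*\nm c}\,K^{-\Delta}.
\]
\end{enumerate}
\end{theorem}

\begin{example}[Logit-normal splits]\label{ex:logit}
Let $V$ and $V'$ be the logistic transforms of a centered Gaussian pair $(\eta,\eta')$. We claim that \eqref{eq:B} holds if $\Cov(\eta,\eta')\le\min(\Var\eta,\Var\eta')$. Write $\eta'=b\eta+\zeta$ with $b\le1$ and $\zeta$ centered Gaussian and independent of $\eta$. Put $g(z)=\frac12\tanh(z/2)$, so that $V=\frac12+g(\eta)$. The quantity
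\[
\frac{g(z+\zeta)+g(z-\zeta)}2=\frac{\sinh z}{2(\cosh z+\cosh\zeta)}
\]
lies between $0$ and $g(z)$. Hence $E[g(\eta')\mid\eta]$ lies between $0$ and $g(b\eta)$, and $\Cov(V,V')\le E[g(\eta)^2]=\Var V$. The bound by $\Var V'$ is symmetric.

The claim covers centered stationary Gaussian processes. It also covers linear predictors with $\{0,1\}$-valued features and independent centered Gaussian coefficients, such as Example~1 of HCM. For these priors the balanced tree is optimal for all pairs $(x,x')$ at once. By contrast, if $\eta'=2\eta$ with $\Var\eta>0$, then $\Cov(V,V')>\Var V$. Theorem~\ref{thm:balanced}(b) applies to this law and to all nearby centered Gaussian specifications.
\end{example}

\begin{example}[Beta splits]
Let $V$ and $V'$ be independent $\mathrm{Beta}(1,b)$ variables. Then
\[
c=\frac{(1,\,b^2)}{(b+1)^2},\qquad u=v=\frac{(2,\,b(b+1))}{(b+1)(b+2)},\qquad s=\frac12,\qquad\alpha=1-\kappa .
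\]
We have $\KL pu-\kappa\KL pc=\alpha\KL pw$ with $w_i=c_i(u_i/c_i)^{1/\alpha}$. The left side has minimum zero, so $\alpha$ is the unique positive root of $\sum_ic_i(u_i/c_i)^{1/\alpha}=1$. For $b=5$ this gives $\alpha\approx0.26$, whereas the balanced tree has exponent $\log_2(96/91)\approx0.077$.
\end{example}

\subsection{Choice of the number of leaves}

For means $1/2$, HCM proved that $\rho(\tB)<\rho(\tL)$ when $K$ is a sufficiently large power of two. They also observed numerically that the order can reverse for very small trees, such as $K=4$ or $8$. Their argument gives no threshold that is uniform in the law, because $r^m$ decays arbitrarily slowly when $r$ is near one. The next theorem gives the exact uniform threshold. It requires neither the covariance inequality in \eqref{eq:B} nor a sign condition on the covariance.

\begin{theorem}[Sixteen leaves]\label{thm:sixteen}
Consider nondegenerate laws with $EV=EV'=1/2$.
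\begin{enumerate}
\item[(a)] For every such law and every $K\ge2$, $\;r^4<\rho(\tL)\le r$. The exponent $4$ cannot be replaced by a smaller constant.
\item[(b)] For every such law and every $K\ge16$, with $m=\lfloor\log_2K\rfloor$,
\[
\rho(\tB)<\rho(\tL)^{m/4}\le\rho(\tL).
\]
\item[(c)] For each $K$ with $4\le K\le15$ there is such a law, with support $[0,1]^2$ and $0<\corr(V,V')<1$, for which $\rho(\tL)<\rho(\tB)$.
\end{enumerate}
\end{theorem}

By part (a), a lopsided tree of any size is more correlated than the balanced tree with $16$ leaves. HCM suggest taking $K$ between $16$ and $64$ on practical grounds. Part (b) shows that their comparison holds throughout that range.

\section{Discussion}

The exponent $\alpha$ is a product of two factors. The factor $1/s-1$ is the fastest rate at which $K$ leaves can reduce the probability of a tie across covariates. The factor $\beta$ is the share of that reduction that can remain after normalizing by the tie probabilities within covariates. Under \eqref{eq:B} the balanced tree is best in both respects.

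The results have some limits. Outside \eqref{eq:B} we determine the minimal correlation only up to the factor $3/c_*$, which we do not claim is optimal and which is large for very uneven splits. The greedy tree depends on the pair $(x,x')$, and we do not address the choice of one tree for many pairs with different laws, except in cases such as Example~\ref{ex:logit}. As in HCM's theorem, the law of the splitting variables is the same at every node. Finally, the results concern prior correlation and make no claim about posterior performance.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}[Proof of part (a)]
Define a probability distribution on $B(\tau)$ by $Q(\ep)=u_\ep/Z_\tau(u)$. For any node $\eta$, let $Q(\eta)$ be the total mass of the leaves with prefix $\eta$. For an internal node $\eta$, let $p^\eta=(Q(\eta0),Q(\eta1))/Q(\eta)$. For a positive vector $w$, expand $\log\{Q(\ep)/w_\ep\}$ as a sum along the path to $\ep$ and exchange the order of summation. This gives the chain rule
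\[
\sum_{\ep\in B(\tau)}Q(\ep)\log\frac{Q(\ep)}{w_\ep}=\sum_{\eta\text{ internal}}Q(\eta)\,\KL{p^\eta}{w}.
\]
Apply it with $w=u$, use \eqref{eq:kappa}, and apply it again with $w=c$:
\begin{align*}
-\log Z_\tau(u)&=\sum_\eta Q(\eta)\KL{p^\eta}u\ \ge\ \kappa\sum_\eta Q(\eta)\KL{p^\eta}c\\
&=\kappa\sum_{\ep\in B(\tau)}Q(\ep)\log\frac{Q(\ep)}{c_\ep}\ \ge\ -\kappa\log Z_\tau(c).
\end{align*}
The last step uses Jensen's inequality and $\kappa\ge0$. Thus $Z_\tau(u)\le Z_\tau(c)^\kappa$, and in the same way $Z_\tau(v)\le Z_\tau(c)^{\kappa'}$. By \eqref{eq:rho}, $\rho(\tau)\ge Z_\tau(c)^\beta$.

For the two-leaf tree this reads $r\ge\nm c^\beta$. Since $r<1$ and $\nm c<1$, we get $\beta>0$. Clearly $\beta\le1$. Finally, $Z_\tau(\pi)=1$ and $z\mapsto z^{1/s}$ is convex, so
\begin{equation}\label{eq:jensen}
Z_\tau(c)=\sum_{\ep\in B(\tau)}\pi_\ep^{1/s}\ge K^{1-1/s}.
\end{equation}
Hence $Z_\tau(c)^\beta\ge K^{-\alpha}$.
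\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Step 1: an identity for the minimizer.} We claim that
\begin{equation}\label{eq:tilt}
u_\ep=\lambda_\ep\,(c_\ep/\lambda_\ep)^\kappa\qquad\text{whenever }\lambda_\ep>0 .
\end{equation}
The function $F(p)=\KL pu-\kappa\KL pc$ is nonnegative and vanishes at $\lambda$. For each $i$ with $\lambda_i>0$, put $f_i=\log(\lambda_i/u_i)-\kappa\log(\lambda_i/c_i)$. Then $\sum_{i:\lambda_i>0}\lambda_if_i=F(\lambda)=0$. If $\lambda$ has only one positive coordinate $i$, it follows that $f_i=0$. Otherwise $\lambda$ is an interior minimum of $F$. The derivative of $F$ at $\lambda$ in the direction $(1,-1)$ is $f_0-f_1$, so $f_0=f_1=0$. In both cases $u_i=\lambda_i(c_i/\lambda_i)^\kappa$ when $\lambda_i>0$. Multiplying along a path gives \eqref{eq:tilt}. The same identity holds for $v,\lambda',\kappa'$.

\emph{Step 2: the numerator.} Write $\tau=\tG$. Let $M$ be the largest score of a node that is split during the construction, and put $N=M/c_*$. The root has score one, so $N\ge1$. Consider the tree $\tau_0$ present just before a node of score $M$ is split. By the greedy rule, every leaf of $\tau_0$ has score at least $M$, and hence satisfies $c_\ep\le(\lambda_\ep+\lambda'_\ep+\pi_\ep)/M$. Each of $\lambda,\lambda',\pi$ is a probability vector, so $Z_{\tau_0}(c)\le3/M$. Later splits only decrease this sum. Therefore
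\begin{equation}\label{eq:num}
Z_\tau(c)\le\frac3{c_*N}.
\end{equation}

\emph{Step 3: the denominator.} For any node $\eta$ and $i\in\{0,1\}$ we have $S(\eta i)\le S(\eta)/c_*$. Every leaf $\ep$ of $\tau$ is the child of a split node, so $S(\ep)\le N$. In particular $\lambda_\ep/c_\ep\le N$, and \eqref{eq:tilt} gives
\begin{equation}\label{eq:den}
Z_\tau(u)\ge\sum_{\ep\in B(\tau):\,\lambda_\ep>0}\lambda_\ep N^{-\kappa}=N^{-\kappa},
\qquad\text{and likewise}\qquad Z_\tau(v)\ge N^{-\kappa'}.
\end{equation}

\emph{Step 4: the number of leaves.} Some leaf $\ep$ of $\tau$ has $\pi_\ep\le1/K$. For this leaf,
\begin{equation}\label{eq:N}
N\ge S(\ep)\ge\pi_\ep/c_\ep=\pi_\ep^{1-1/s}\ge K^{1/s-1}.
\end{equation}
Combining \eqref{eq:num}, \eqref{eq:den} and \eqref{eq:N}, we obtain
\begin{equation}\label{eq:final}
\rho(\tG)\le(3/c_*)\,N^{-\beta}\le(3/c_*)\,K^{-\alpha},
\end{equation}
as claimed.
\end{proof}

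\subsection{Proof of Corollary~\ref{cor:variants}}

\begin{proof}
(a) Here $\nm u=1-2E[V(1-V)]<1$, so $\KL pu>0$ for all $p$ and $\kappa>0$. Theorem~\ref{thm:rate}(a) gives $\rho(\tau)\ge a_{x,x'}^\beta\ge a_{x,x}^{\beta/\kappa}$. For the greedy tree, \eqref{eq:den} gives $N^{-\beta}\le a_{x,x}^{\beta/\kappa}$, which we insert in \eqref{eq:final}.

(b) The conditional means of $G_x(A)$ and $G_{x'}(A)$ given $\tau$ both equal $G_0(A)$. The conditional covariance and variances are $G_0(A)\{1-G_0(A)\}$ times $Z_\tau(c)$, $Z_\tau(u)$ and $Z_\tau(v)$. So the correlation is $EZ_\tau(c)/\{EZ_\tau(u)\,EZ_\tau(v)\}^{1/2}$.

Put $\tilde\kappa=\min(\kappa,1)$, $\tilde\kappa'=\min(\kappa',1)$ and $\tilde\beta=1-(\tilde\kappa+\tilde\kappa')/2>0$. The inequalities of Theorem~\ref{thm:rate}(a) also hold, trivially, for the one-leaf tree. Since $Z_\tau(c)\le1$, concavity gives
\[
EZ_\tau(u)\le E[Z_\tau(c)^{\tilde\kappa}]\le\{EZ_\tau(c)\}^{\tilde\kappa},
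\]
and similarly for $v$. By \eqref{eq:jensen} and convexity, $EZ_\tau(c)\ge E[|B(\tau)|^{1-1/s}]\ge K^{1-1/s}$. The correlation is therefore at least $\{EZ_\tau(c)\}^{\tilde\beta}\ge K^{-\tilde\alpha}$.

For the upper bound, let $\tau$ be the one-leaf tree with probability $1/(2N)$ and $\tG$ otherwise, with $N$ as in the preceding proof. By \eqref{eq:num} and \eqref{eq:den},
\[
EZ_\tau(c)\le\frac{1/2+3/c_*}{N},\qquad EZ_\tau(u)\ge\tfrac12\max(N^{-1},N^{-\kappa})=\tfrac12N^{-\tilde\kappa},
\]
and similarly for $v$. By \eqref{eq:N}, the correlation is at most $(1+6/c_*)N^{-\tilde\beta}\le(7/c_*)K^{-\tilde\alpha}$.

(c) A shallowest leaf gives $Z_\tau(c)\ge c_*^{h(\tau)}$, so the lower bound follows from Theorem~\ref{thm:rate}(a). Since $r_*\le1$, every leaf satisfies $c_\ep\le r_*^{h(\tau)}\sqrt{u_\ep v_\ep}$. Summing over leaves and applying the Cauchy--Schwarz inequality gives the upper bound. If $r_*=1$, then $V'$ is a positive multiple of $V$, or $1-V'$ is a positive multiple of $1-V$. With positive variances this forces $\corr(V,V')=1$. So $r_*<1$ under the stated conditions, and the equivalence follows.
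\end{proof}

\subsection{Proof of Theorem~\ref{thm:balanced}}

We first fix notation for this proof and the next. For $0<t\le1/2$ let $P_\tau(t)=\sum_{\ep\in B(\tau)}t^{|\ep|}$. When both means are $1/2$,
\begin{equation}\label{eq:P}
\rho(\tau)=\frac{P_\tau(c_0)}{\sqrt{P_\tau(u_0)P_\tau(v_0)}},\qquad r=r_*=\frac{c_0}{\sqrt{u_0v_0}} .
\end{equation}
Let $J$ be the depth of a leaf drawn with probability $t^{|\ep|}/P_\tau(t)$. Write $E_t$ for its expectation, $\mu_\tau(t)$ for its mean and $\nu_\tau(t)$ for its variance. Differentiation gives, for any function $g$,
\begin{equation}\label{eq:expfam}
t\,\frac{d}{dt}\log P_\tau(t)=\mu_\tau(t),\qquad t\,\frac d{dt}E_t[g(J)]=\Cov_t(g(J),J).
\end{equation}
In particular, $t\mu_\tau'(t)=\nu_\tau(t)$, and $E_t[g(J)]$ is nondecreasing in $t$ if $g$ is nondecreasing.

\begin{proof}[Proof of part (a)]
Under \eqref{eq:B} we have $c_0\le\min(u_0,v_0)$, and
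\[
\log\rho(\tau)=-\frac12\int_{c_0}^{u_0}\frac{\mu_\tau(t)}t\,dt-\frac12\int_{c_0}^{v_0}\frac{\mu_\tau(t)}t\,dt .
\]
At least one interval has positive length, because $u_0+v_0-2c_0=E[(V-V')^2]>0$. All balanced trees with $K$ leaves have the same polynomial $P_\tau$. It thus suffices to show that $\mu_\tau(t)<\mu_{\tB}(t)$ for every $t\in(0,1/2]$ and every tree $\tau$ with $K$ leaves that is not balanced.

Fix $t$. Put $y=2t\in(0,1]$, $m=\lfloor\log_2K\rfloor$, $\mu^*=\mu_{\tB}(t)\ge m$ and $g(k)=y^k(k-\mu^*)$. Then
\[
d_k:=2^{-k}\{g(k+1)-g(k)\}=t^k\{y-(1-y)(k-\mu^*)\}.
\]
The last factor is nonincreasing in $k$ and positive at $k=m$, while $t^k$ is positive and strictly decreasing. Hence $d_k>d_m$ for $k<m$, and $d_k<d_m$ for $k>m$. The sequence $g(k)-d_m2^k$ has increments $2^k(d_k-d_m)$. It therefore attains its maximum, say $C$, exactly at $k=m$ and $k=m+1$.

For any tree $\tau$ with $K$ leaves we have $\sum_{\ep\in B(\tau)}2^{-|\ep|}=1$, and so
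\[
P_\tau(t)\{\mu_\tau(t)-\mu^*\}=\sum_{\ep\in B(\tau)}2^{-|\ep|}g(|\ep|)\le C+d_mK .
\]
Equality holds if and only if $\tau$ is balanced. Taking $\tau=\tB$ shows that $C+d_mK=0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of part (b)]
Theorem~\ref{thm:rate}(a) with $K=2$ gives $r\ge\nm c^\beta\ge2^{-\alpha}$, so $\Delta\ge0$. Suppose that $\Delta=0$. We show that \eqref{eq:B} holds. Since $\beta>0$, equality must hold in each inequality used for this bound:
\[
\nm u=\nm c^{\kappa},\qquad\nm v=\nm c^{\kappa'},\qquad \pi_0^{1/s}+\pi_1^{1/s}=2^{1-1/s}.
\]
By strict convexity the third equation gives $\pi_0=\pi_1$, so $c_0=c_1$. As $c_0-c_1=EV+EV'-1$, the two means sum to one.

By symmetry we may assume that $V$ is not $\{0,1\}$-valued, so that $\kappa>0$. For $p=u/\nm u$,
\[
-\kappa\log\nm c=-\log\nm u=\KL pu\ge\kappa\KL pc\ge-\kappa\log\nm c .
\]
Equality in Gibbs' inequality gives $p=c/\nm c=(1/2,1/2)$. Since $u_0-u_1=2EV-1$, we get $EV=1/2$, and hence $EV'=1/2$.

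The equation $\nm u=\nm c^\kappa$ now says that $p=(1/2,1/2)$ minimizes the ratio in \eqref{eq:ratio}. If $u_0<c_0$, that ratio would be strictly smaller at $p=(1,0)$. So $u_0\ge c_0$, and in the same way $v_0\ge c_0$. This is \eqref{eq:B}. We conclude that $\Delta>0$ when \eqref{eq:B} fails.

The tree $\tB$ is obtained by splitting leaves of the complete tree of depth $m$, and further splits turn it into the complete tree of depth $m+1$. Hence $Z_{\tB}(c)\ge\nm c^{m+1}$, $Z_{\tB}(u)\le\nm u^m$ and $Z_{\tB}(v)\le\nm v^m$. It follows that $\rho(\tB)\ge\nm c\,r^m\ge\nm c\,K^{-\log_2(1/r)}$. Together with Theorem~\ref{thm:rate}(b), this gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sixteen}}

\begin{proof}
\emph{Step 1: a second derivative.} For $y\le\log(1/4)$ put $t=1/4+e^y$ and $\omega=e^y/t\in(0,1/2]$. Then $d\log t/dy=\omega$, $d\omega/dy=\omega(1-\omega)$ and $\omega/(1-\omega)=4t-1$. By \eqref{eq:expfam},
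\begin{equation}\label{eq:curv}
\frac{d^2}{dy^2}\log t=\omega(1-\omega),\qquad
\frac{d^2}{dy^2}\log P_\tau(t)=\omega(1-\omega)\,\Lambda_\tau(t),
\end{equation}
where $\Lambda_\tau(t)=\mu_\tau(t)+(4t-1)\nu_\tau(t)$.

\emph{Step 2: the lopsided tree.} We use the subscripts $\mathrm L$ and $\mathrm B$ for $\tL$ and $\tB$. Put $n=K-1$ and $q=2^{1-n}$. For the lopsided tree at $t=1/2$ we have $J\le n$ and $\Pr(J\ge k)=2^{1-k}$ for $1\le k\le n$. So
\[
E_{1/2}[J]=2-q,\qquad E_{1/2}[J^2]=\sum_{k=1}^n(2k-1)2^{1-k}=6-(2n+3)q .
\]
It follows that
\begin{equation}\label{eq:LamL}
E_{1/2}[(J-1)(J-2)]=2-2nq,\qquad\Lambda_{\mathrm L}(1/2)=4-2nq-q^2 .
\end{equation}
The function $(k-1)(k-2)$ is nondecreasing on the positive integers. Hence, for all $t\in(0,1/2]$,
\begin{equation}\label{eq:four}
\mu_{\mathrm L}(t)+\nu_{\mathrm L}(t)\le E_t[J+(J-2)^2]=2+E_t[(J-1)(J-2)]\le4-2nq<4 .
\end{equation}
In particular, $\mu_{\mathrm L}(t)<4$ and $\Lambda_{\mathrm L}(t)<4$.

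\emph{Step 3: the inequalities in (a) and (b).} Let $f(t)=4\log t-\log P_{\mathrm L}(t)$. By \eqref{eq:expfam}, \eqref{eq:curv} and \eqref{eq:four}, $f$ is strictly increasing on $(0,1/2]$, and $y\mapsto f(1/4+e^y)$ is strictly convex. Let $\sigma,\sigma'\in[0,1/2]$ be the standard deviations of $V$ and $V'$. Since $c_0\le1/4+\sigma\sigma'$,
\[
2f(c_0)\le2f(1/4+\sigma\sigma')\le f(1/4+\sigma^2)+f(1/4+\sigma'^2)=f(u_0)+f(v_0).
\]
The second inequality follows from convexity if $\sigma\sigma'>0$, and from monotonicity otherwise. Equality throughout would require $\Cov(V,V')=\sigma\sigma'$ and $\sigma=\sigma'$. Then $V=V'$ almost surely, which \eqref{eq:nondeg} excludes. So $2f(c_0)<f(u_0)+f(v_0)$, and by \eqref{eq:P} this is the inequality $\rho(\tL)>r^4$.

Since $r_*=r$, Corollary~\ref{cor:variants}(c) gives $\rho(\tL)\le r$ and $\rho(\tB)\le r^m$. For $K\ge16$ we have $m\ge4$, so $\rho(\tB)\le r^m<\rho(\tL)^{m/4}\le\rho(\tL)$.

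\emph{Step 4: laws that reverse the order.} Let $R(t)$ be either $P_{\mathrm B}(t)$ or $t^\gamma$ for a constant $\gamma$. Put $\ell=\Lambda_{\mathrm B}(1/2)$ in the first case and $\ell=\gamma$ in the second. Suppose that $\Lambda_{\mathrm L}(1/2)>\ell$. By \eqref{eq:curv}, the function
\[
\psi(y)=\log P_{\mathrm L}(1/4+e^y)-\log R(1/4+e^y)
\]
is strictly convex on an interval with right endpoint $\log(1/4)$. For distinct $\sigma,\sigma'<1/2$ close enough to $1/2$, we therefore have
\[
2\psi(\log\sigma\sigma')<\psi(\log\sigma^2)+\psi(\log\sigma'^2).
\]
Take $V=1/2+\sigma\xi$ and $V'=1/2+\sigma'\xi$, where $\xi$ is uniform on $\{-1,1\}$. By \eqref{eq:P}, the last display says that $\rho(\tL)<\rho(\tB)$ in the first case, and that $\rho(\tL)<r^\gamma$ in the second. Now mix this law with the uniform law on $[0,1]^2$, giving the latter a small positive weight. The means remain $1/2$, the support becomes $[0,1]^2$, and $0<\corr(V,V')<1$. The strict inequality persists by continuity.

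By \eqref{eq:LamL}, $\Lambda_{\mathrm L}(1/2)\to4$ as $K\to\infty$. So the construction applies to any $\gamma<4$ once $K$ is large, and the exponent $4$ in (a) is optimal.

\emph{Step 5: part (c).} It remains to check that $\Lambda_{\mathrm L}(1/2)>\Lambda_{\mathrm B}(1/2)$ for $4\le K\le15$. For the balanced tree at $t=1/2$, the variable $J-m$ is Bernoulli with mean $K2^{-m}-1$. With \eqref{eq:LamL}, this gives
\[
4-\Lambda_{\mathrm B}(1/2)=3-m+(2-K2^{-m})^2,\qquad 4-\Lambda_{\mathrm L}(1/2)=2nq+q^2<K2^{3-K}.
\]
So it suffices that $K2^{3-K}\le3-m+(2-K2^{-m})^2$. The following table verifies this:
\[
\begin{array}{c|ccccc}
K&4&5&6,7&8,\ldots,12&13,14,15\\\hline
K2^{3-K}&2&5/4&\le3/4&\le1/4&\le13/1024\\
3-m+(2-K2^{-m})^2&2&25/16&\ge1&\ge1/4&\ge1/64
\end{array}
\]
This completes the proof.
\end{proof}

\end{document}
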